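# Buy It Now at Any Price

Claude

*Autonomous unpublished manuscript*

### Reference Updating and the Limits of Selling to a Loss-averse Consumer

**ABSTRACT**

This paper asks how much a seller can charge a loss-averse consumer whose reference adjusts to her expectations. The consumer foresees her own behavior. She may refuse any offer, but she cannot commit to refusing later ones. Suppose the good comes in two qualities and old beliefs eventually fade from the reference. Then, for any positive degree of loss aversion and with enough stages, a seller who commits to posted prices and random availability obtains an arbitrarily high price in the unique personal equilibrium. When the reference adjusts adaptively, maximal profit grows linearly, up to constants, in the total amount of updating. With immediate updating and random stock, prices diverge even without commitment. If lotteries can be offered and the consumer is loss averse over money, maximal profit is finite if and only if the reference never updates. Finally, among quasi-linear reference-dependent preferences, I characterize those that keep profit bounded under adaptive updating. None of them has an endowment effect.

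## 1 Introduction

Tickets, hotel rooms and rental cars go on sale weeks before they are used, and the version on offer keeps changing. A fan who finds a front seat today may find only a side seat tomorrow, at another price. While she waits, her expectations move with the stock. If she is loss averse in the sense of Kőszegi and Rabin (2006), the reference against which she judges each offer moves too.

Most applications hold this reference fixed once it has formed (Heidhues and Kőszegi, 2014; Rosato, 2016; Karle and Möller, 2020), although there is evidence that it adjusts (Heffetz, 2021; Thakral and Tô, 2021). Lin (2021) lets it update in a two-stage advance-purchase game. There the advance price exceeds the expected value of the good, but by a limited amount, and price commitment raises profit. Lin also conjectures that a seller would like to give the reference more time to adjust. This raises a general question: what limits the price when the reference updates, and how does the limit depend on the updating?

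I study this question with Lin's preferences, any number of stages, and a reference that is a weighted average of current and past beliefs. As in Lin's game, the consumer is sophisticated and does not discount. She pays nothing if she always refuses, but she cannot bind herself to do so.

My main finding is that there is no limit once the good comes in two qualities and old beliefs fade, however slowly. For any price, there is a finite schedule of posted prices and random availability whose *unique* personal equilibrium has the consumer pay more than that price at once. For adaptive references, upper and lower bounds show that maximal profit grows in proportion to

$$\text{loss aversion}\times\text{quality difference}\times\text{total reference updating}.$$

If any of the three factors is zero, posted prices stay bounded over every horizon.

The amounts are large. Take two tickets worth \$100 and \$90, a consumer who weighs losses twice as heavily as gains, and a reference that fully adjusts within an hour. With a thirty-day selling window, she can be made to pay \$480 for the better ticket. In the spirit of Rabin (2000), this can be read as a calibration result: moderate assumptions about a small choice have an extreme implication.

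Three further results describe the scope of this finding. First, with immediate updating, prices also diverge when stock is random and each stage has its own short-lived seller. Second, if lotteries can be sold and the consumer is loss averse over money, any updating at all makes maximal profit infinite, and two menus suffice. The fixed reference of the applied literature is then the only rule in my class under which the seller's problem has a finite value. Third, the functional form is inessential. Among quasi-linear preferences, adaptive updating that is unbounded in total leaves profit bounded only if the consumer's reference-dependent utilities are supergradients of a concave function. This rules out every endowment effect.

The construction builds on Heidhues and Kőszegi (2014) and Rosato (2016), who use random prices and limited availability to eliminate the equilibrium in which the consumer stays out. It also builds on Lin's "prospective attachment effect." In those papers the premium for attachment is collected once. Here updating renews it, and the premia add up.

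The paper is also related to money pumps. Green (1987) studies the manipulation of agents who violate independence, and Rabinowicz (2000) and Gustafsson (2022) show that foresight need not protect an inconsistent agent. Azevedo and Gottlieb (2012) obtain unbounded profits by selling gambles to consumers with prospect theory preferences. In my main result the consumer buys a sure good at a sure price.

The closest recent work is on dynamic mechanisms without expected utility. Ahn, Zhang and Zhang (2026) and Zhang and Zhang (2026) extract nearly the full surplus from a privately informed buyer who can opt out. As they report, Rivera Mora and Strack (2025) obtain full extraction from agents who dislike mixtures of indifferent lotteries. The force at work here is related to that mixture aversion, and the proof of Proposition 5 mixes lotteries in the same spirit. My concern, however, is the level of the price rather than information rents. Moreover, my consumer has no fixed ranking of lotteries, because her reference depends on her own equilibrium beliefs at earlier stages.

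Section 2 presents the model, and Section 3 the results on posted prices. Section 4 removes commitment. Section 5 considers lotteries and general preferences, and Section 6 concludes. Proofs are in the Appendix.

## 2 Model

### 2.1 The Selling Game Form

A seller (he) faces a consumer (she) with unit demand. The good comes in two versions with known values $H>L>0$. Write $D=H-L$. Production is costless except in Section 4.

An *outcome* $z=(v,m)$ consists of a consumption value $v\in\{0,L,H\}$ and a payment $m\in\mathbb R$. The null outcome is $z_0=(0,0)$. All lotteries have finite support, and I identify an outcome with the lottery that yields it for sure.

The seller commits to a *schedule*. This is a finite rooted tree whose levels are the stages $1,\dots,n$. Each node carries a finite, possibly empty, menu of *contracts*, which are lotteries over outcomes. Play at a node is as follows:

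1. The consumer observes the node and either accepts a contract or waits.
2. If she accepts, her choices end, and the contract determines the outcome.
3. If she waits before stage $n$, chance draws a successor node with probabilities given by the schedule.
4. If she waits at stage $n$, the outcome is $z_0$.

A *posted-price schedule* uses only sure contracts $(H,p)$ and $(L,p)$ with $p\ge0$. Sections 3 and 4 consider only posted prices.

### 2.2 Preference of a Loss-averse Consumer

As in Lin (2021), the utility of $z=(v,m)$ at a reference point $r=(v_r,m_r)$ is

$$u(z|r)=v-m-\lambda^V(v_r-v)^+-\lambda^M(m-m_r)^+, \tag{1}$$

where $\lambda^V,\lambda^M\ge0$. For lotteries $F$ and $R$, let $U(F|R)$ be the expectation of (1) when $z\sim F$ and $r\sim R$ are independent. Overall loss aversion is measured by

$$\Lambda=(1+\lambda^V)(1+\lambda^M)-1.$$

A *plan* assigns a possibly mixed action to every node. Given a plan, let $F_h$ be the distribution of the outcome when play continues from node $h$. Let $F_{h,a}$ be that distribution when action $a$ is taken at $h$.

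**Assumption 1.** If $h_1,\dots,h_t=h$ is the path to a stage-$t$ node $h$, the reference distribution at $h$ is

$$R_h=\sum_{s=1}^t w_{ts}F_{h_s},\qquad w_{ts}\ge0,\quad \sum_{s=1}^t w_{ts}=1 .$$

The array $(w_{ts})_{1\le s\le t<\infty}$ is the *reference rule*. Lin's recent-belief rule is $w_{tt}=1$, and the initial-belief rule is $w_{t1}=1$. Two wider classes matter here.

- A rule is *fading* if $w_{ts}\to0$ as $t\to\infty$ for each $s$. Fixed lags, moving averages and the average of all past beliefs are fading.
- A rule is *adaptive* if $R_{h_t}=(1-\kappa_t)R_{h_{t-1}}+\kappa_tF_{h_t}$ for $t\geq 2$, with given speeds $\kappa_t\in[0,1]$. Lin's two rules are the cases $\kappa_t\equiv1$ and $\kappa_t\equiv0$.

With the convention $w_{t-1,t}=0$, the *total updating* of a rule is

$$A_n=\sum_{t=2}^n\tau_t,\qquad \tau_t=\sum_{s=1}^t(w_{ts}-w_{t-1,s})^+ .$$

Thus $\tau_t$ is the share of weight that is reassigned at stage $t$. For an adaptive rule, $\tau_t=\kappa_t$.

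### 2.3 Solution Concept

**Definition 1.** A plan is a *personal equilibrium* (PE) if, at every node $h$, each action taken with positive probability maximizes $U(F_{h,a}|R_h)$ over the available actions $a$.

These payoffs are continuous in the plan, so a PE exists by Kakutani's theorem.

Let $\underline\Pi_n$ be the supremum, over $n$-stage posted-price schedules, of the expected payment in the seller's worst PE. Let $\overline\Pi_n$ be the same supremum for his best PE. Write $\underline\Pi^*_n$ and $\overline\Pi^*_n$ when all contracts are allowed. Maximal profit under any equilibrium selection, including the preferred personal equilibrium (PPE), lies between the worst and best values.

## 3 Consumer Behavior and Optimal Pricing

### 3.1 Benchmark: A Ceiling on Posted Prices

**PROPOSITION 1.** *Under any reference rule, in any PE of an $n$-stage posted-price schedule, the consumer never pays more than*

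$$(1+\lambda^V)H+\Lambda D A_n .$$

*If the schedule offers only one version, she never pays more than $(1+\lambda^V)H$.*

The amount $(1+\lambda^V)H$ is the most she would pay if she fully expected to receive the better version. With one version or a fixed reference, no posted-price schedule goes beyond it. The next subsection shows that the additional term has the right order.

### 3.2 Two Versions and an Updating Reference

Suppose $\Lambda>0$, and define

$$d=\frac{2+\lambda^V}{2+\lambda^M}\,D,\qquad g=(1+\lambda^V)D-d=(1+\lambda^M)d-D=\frac{\Lambda D}{2+\lambda^M}. \tag{2}$$

If $H$ costs $d$ more than $L$, a consumer who expects either purchase prefers it to the other by $g$.

Fix $\eta\in[0,\tfrac12)$. Call stages $1=t_1<\dots<t_N\le n$ *$\eta$-renewal dates* if

$$\sum_{s\le t_{j-1}}w_{t_js}\le\eta\qquad\text{for }j=2,\dots,N .$$

The *switching schedule* makes one offer at each renewal date and none in between. I call stage $t_j$ round $j$.

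- One version is in stock in each round, starting with $H$.
- If the consumer waits, the version switches with probability $\varepsilon=\frac{1-2\eta}{4(1-\eta)}$. She learns the result at stage $t_j+1$.
- In round $j$, version $H$ costs $p_j=p_N+(N-j)\delta$, and version $L$ costs $(p_j-d)^+$.
- If she refuses $L$ at price zero, no further offer is made.

**LEMMA 1.** *Suppose*

$$0<p_N<\frac{H}{1+\lambda^M},\qquad 0<\delta<\frac{(1-2\eta)^2}{8(1-\eta)}\cdot\frac{g}{1+\lambda^M}.$$

*Then the switching schedule has a unique PE. In it the consumer accepts every offer, so she buys $H$ at stage 1 for $p_N+(N-1)\delta$.*

The step $\delta$ does not shrink as rounds are added. This gives the main result.

**PROPOSITION 2.** *Suppose $\Lambda>0$.*

*(i) Under any fading rule and for any $\bar p$, there is a posted-price schedule, with finitely many stages, in whose unique PE the consumer buys $H$ at stage 1 for more than $\bar p$.*

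*(ii) Under any adaptive rule and for every $n$,*

$$\frac{H}{1+\lambda^M}+\frac{\Lambda D\,(A_n-2)^+}{60(1+\lambda^M)(2+\lambda^M)}\;\le\;\underline\Pi_n\;\le\;\overline\Pi_n\;\le\;(1+\lambda^V)H+\Lambda DA_n. \tag{3}$$

*In particular, posted-price profit is bounded over all horizons if and only if $\sum_t\kappa_t<\infty$.*

**Why does the premium accumulate?** Let $H=100$, $L=90$ and $\lambda^V=\lambda^M=1$, and take the recent-belief rule. Then $d=g=10$, and $\eta=0$ gives $\varepsilon=\frac14$.

Suppose the consumer knows that she would accept the next offer. Whatever she plans now, she expects to end up with the current version with probability at least $\frac34$. At such a reference, the other version at its next price is worse for her by at least \$5. The risk of a switch therefore costs her at least \$1.25, whereas paying an extra \$0.60 costs her at most \$1.20. So she buys now.

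The argument applies to both versions. When $H$ is in stock she fears a worse seat, and when $L$ is in stock she fears a larger bill. Moving back one round thus raises *both* prices by \$0.60 and leaves the risk as large as before. With $p_N=49$ and 720 hourly rounds, the first price is \$480.40.

The bounds also make precise Lin's conjecture about the value of time.

**COROLLARY 1.** *Let $\Lambda>0$, and let the rule be adaptive with $\kappa_t=1-e^{-\nu\Delta_t}$, where $\Delta_t$ is the time between stages $t-1$ and $t$. If the seller chooses the number and dates of the stages within a window of length $T$, his maximal posted-price profit obeys (3) with $\nu T$ in place of $A_n$.*

Indeed, $A_n\le\nu T$ always, and $A_n\to\nu T$ as equally spaced stages become frequent. More frequent offers alone cannot raise profit without bound. The seller needs time for the reference to adjust.

## 4 Seller's Price Commitment vs Flexibility

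The switching schedule is announced in advance. This section shows that prices can diverge when nobody commits to anything.

Take the recent-belief rule. At each stage the version $\omega$ in stock is drawn independently, and it is $H$ with probability $q\in(0,1)$. A new seller, who is active only at that stage and has cost $c_\omega\in[0,\omega)$, observes the version and posts a price.

The consumer anticipates later prices correctly and follows a PPE, as in Lin (2021). Call a pure action *credible* if it is optimal at the reference it induces. Among credible actions she takes the one whose lottery $F$ has the highest $U(F|F)$, and she buys when indifferent. In equilibrium, each seller prices optimally after every history.

**PROPOSITION 3.** *Suppose $\Lambda>0$.*

*(i) This game has a unique equilibrium. The consumer buys at stage 1, at an expected price of at least $\mathbb E[\omega]+c(n-1)$, where $c>0$ does not depend on $n$. If $\lambda^M=0$, the expected price is exactly*

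$$\mathbb E[\omega]+(n-1)\,q^2(1-q)\lambda^VD .$$

*(ii) If $H-c_H=L-c_L$, the same prices form an equilibrium when a single long-lived seller sets all prices without commitment.*

By Proposition 1, growth is also at most linear. Without loss aversion, each seller would charge the value of his version, as in Diamond (1971). With loss aversion, later opportunities to buy work against the consumer. Each seller charges the markup she expects from his successors, plus a premium for settling which purchase she will make.

## 5 Further Analysis

### 5.1 Selling with Lotteries

I now return to commitment and allow all contracts, including ones that may pay the consumer. If she is loss averse over money, the amount of updating ceases to matter.

**PROPOSITION 4.** *Suppose $\lambda^M>0$, and take any reference rule.*

*(i) If $A_n=0$, then $\overline\Pi_n^*\le(1+\lambda^V)H$.*

*(ii) If $A_n>0$, then $\underline\Pi^*_n=\infty$. More precisely, for any $\bar p>0$ there is an $n$-stage schedule with only two nonempty menus in whose unique PE the consumer pays $\bar p$ at stage 1 and receives nothing.*

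Part (ii) applies to a two-stage game in which the second reference puts an arbitrarily small positive weight on the recent belief. That weight is enough to lead the later self into a gamble that the earlier self dislikes. The earlier self pays to avoid it, and the stakes can be scaled up freely.

Without loss aversion over money, profit is finite for each $n$. Under the recent-belief rule, the most the seller can guarantee has a closed form.

**PROPOSITION 5.** *Suppose $\lambda^M=0$. Under the recent-belief rule,*

$$\underline\Pi^*_n=H+\frac{n+3}{8}\,\lambda^VH .$$

### 5.2 A Consumer with General Reference-dependent Preference

Could a different gain-loss function avoid these conclusions? Let $X$ be a finite set of allocations containing a null allocation, and let $\rho^\circ$ be the point mass on it. The utility of allocation $x$ and payment $m$ is

$$\varphi_x(\rho)-m,$$

where $\rho\in\Delta(X)$ is the reference distribution over allocations. The map $\varphi:\Delta(X)\to\mathbb R^X$ is Lipschitz and otherwise arbitrary. This covers several hedonic dimensions, smooth diminishing sensitivity, and references given by mean consumption.

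A contract is a lottery over $X$ together with a payment of either sign. All other definitions are unchanged.

**Definition 2.** The preference is *concave* if there is a function $V:\Delta(X)\to\mathbb R$ such that

$$V(\rho')\le V(\rho)+\varphi(\rho)\cdot(\rho'-\rho)\qquad\text{for all }\rho,\rho'. \tag{4}$$

Such a $V$ is concave, and $\varphi(\rho)$ is a supergradient of $V$ at $\rho$.

**PROPOSITION 6.**

*(i) If the preference is concave, then under every adaptive rule and for every $n$,*

$$\overline\Pi_n^*\le\max_\rho\ \varphi(\rho^\circ)\cdot(\rho-\rho^\circ).$$

*(ii) If it is not concave, then under every fading rule there are schedules with a unique PE and arbitrarily large profit. Moreover, there are constants $c,C>0$, depending only on $\varphi$, such that under every adaptive rule and for every $n$,*

$$cA_n-C\le\underline\Pi_n^*\le\overline\Pi^*_n\le C(1+A_n).$$

The bound in (i) is the highest willingness to pay of a consumer who expects nothing.

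Say that there is an *endowment effect* if $(\varphi(\rho)-\varphi(\rho'))\cdot(\rho-\rho')>0$ for some $\rho$ and $\rho'$. This means that the consumer values $\rho$ relative to $\rho'$ more when she expects $\rho$ than when she expects $\rho'$. Adding (4) to its mirror image gives

$$(\varphi(\rho)-\varphi(\rho'))\cdot(\rho-\rho')\le0. \tag{5}$$

**COROLLARY 2.** *Under a fading rule, any preference in this class that has an endowment effect allows arbitrarily large profit in a unique PE.*

## 6 Concluding Remarks

In the models studied here, an expectations-based endowment effect and a fading reference together remove every bound on the price. Foresight does not protect the consumer. Nor can a refinement of personal equilibrium, because the schedules constructed have only one equilibrium.

Her inability to leave the market for good is essential. If $z_0$ were on every menu, any accepted offer would have to be at least as good as $z_0$, and no posted price above $(1+\lambda^V)H$ would be paid. A binding opt-out can therefore protect her far more than the right to refuse each offer does.

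A reader who finds the predicted prices implausible must give up one of the assumptions. Candidates are that inability to leave, the long chain of backward reasoning, and the way in which references form. The switching schedule offers a direct test, since its first price rises with the number of rounds that remain.

Some questions are left open. The constants in (3) are not claimed to be sharp, and the matching rates are proved only for adaptive rules. Also, although Assumption 1 allows lagged beliefs, it does not include the anticipated utility from future news in Kőszegi and Rabin (2009).

## Appendix: Proofs

Two facts follow directly from (1). First, at any reference, raising the payment by $y\ge0$ lowers utility by between $y$ and $(1+\lambda^M)y$. Raising the value by $y$ raises utility by between $y$ and $(1+\lambda^V)y$. I call these the *slope bounds*.

Second, for $y\ge0$,

$$u((H,m+y)|r)-u((L,m)|r)=D-y+\lambda^V(v_r-L)^+-\lambda^M\big[(m+y-m_r)^+-(m-m_r)^+\big]. \tag{6}$$

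This expression lies between $D-(1+\lambda^M)y$ and $(1+\lambda^V)D-y$.

### Proof of Proposition 1

For a reference $R$, define the *equivalent price* $e_R(z)$ of an outcome by

$$U((H,e_R(z))|R)=U(z|R).$$

By the slope bounds it is well defined, and better outcomes have lower equivalent prices. Also,

$$e_R(H,m)=m,\qquad m\le e_R(L,m)\le m+(1+\lambda^V)D,\qquad e_R(z_0)\le(1+\lambda^V)H .$$

Let $R$ be the reference at a stage-$t$ node, and $R'$ the reference at one of its successors. Assumption 1 gives $R'-R=\tau_{t+1}(Q-Q')$ for some lotteries $Q$ and $Q'$.

Put $y=e_R(L,m)-m$. As a function of $r$, expression (6) has mean zero under $R$. Its range has length at most $\lambda^VD+\lambda^My\le\Lambda D$. Its mean under $R'$ is therefore at most $\tau_{t+1}\Lambda D$ in absolute value. By the slope bounds,

$$|e_{R'}(L,m)-e_R(L,m)|\le\tau_{t+1}\Lambda D. \tag{7}$$

Let $B_t=(1+\lambda^V)H+\Lambda D\sum_{s=t+1}^n\tau_s$. I claim that, in any PE, $e_{R_h}(z)\le B_t$ for every stage-$t$ node $h$ and every $z$ in the support of $F_h$. The proof is by backward induction.

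Consider first the outcomes in the support of $F_{h,\text{wait}}$. The bound holds for $z_0$, which is the only such outcome if $t=n$. For the others it follows from the induction hypothesis and (7).

An offer accepted with positive probability at $h$ is at least as good as $F_{h,\text{wait}}$ at the reference $R_h$. It is therefore at least as good as some outcome in that lottery's support, so it obeys the bound too. This proves the claim.

A price never exceeds the equivalent price of its offer, so every price paid is at most $B_1$. If only $H$ is offered, (7) is never needed, and the induction works with $B_t=(1+\lambda^V)H$. If only $L$ is offered, apply this argument with $L$ in the role of $H$. ∎

### Proof of Lemma 1

By the slope bounds, $(H,p_N)$ and $(L,0)$ are strictly better than $z_0$ at every reference. So is $(L,(p_N-d)^+)$, because $d>D/(1+\lambda^M)$ implies $p_N-d<L/(1+\lambda^M)$. Hence acceptance is strictly optimal in round $N$ and whenever $L$ is free.

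Take any other offer node $h$, in a round $j<N$, and suppose that all offers of round $j+1$ are accepted. Put

$$b=p_{j+1}-d,\qquad z_H=(H,b+d),\qquad z_L=(L,b).$$

The next round's offers are $z_H$ and $(L,b^+)$. The latter is weakly worse than $z_L$ at every reference. By (2) and (6), the difference $f(r)=u(z_H|r)-u(z_L|r)$ lies in $[-g,g]$.

Let $z'$ be the current offer. Let $\Gamma(r)$ be the utility of accepting minus the expected utility of waiting, at the reference point $r$. Call $r$ *favorable* if it equals $z'$ or the next round's offer of the same version. I claim that

$$\Gamma(r)\ge-(1+\lambda^M)\delta+\begin{cases}\varepsilon g&\text{if $r$ is favorable,}\\-\varepsilon g&\text{otherwise.}\end{cases} \tag{8}$$

*Sub-case: $H$ is in stock.* Here $z'=(H,b+d+\delta)$, and

$$\Gamma(r)\ge u(z'|r)-u(z_H|r)+\varepsilon f(r)\ge-(1+\lambda^M)\delta+\varepsilon f(r).$$

A favorable $r$ has $v_r=H$ and $m_r\ge b+d$, so $f(r)=g$. This gives (8).

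*Sub-case: $L$ is in stock.* Here $z'=(L,b+\delta)$ with $b+\delta>0$, and

$$\Gamma(r)\ge u(z'|r)-u(z_L|r)-\varepsilon f(r).$$

The second line of (8) follows. A favorable $r$ has $v_r=L$ and $b\le m_r\le b+\delta$. For such an $r$,

$$u(z'|r)-u(z_L|r)=-\delta-\lambda^M(b+\delta-m_r),\qquad -f(r)\ge g-\lambda^M(m_r-b).$$

Since $\varepsilon\le1$, the first line of (8) follows as well.

Whatever the plan prescribes at $h$, the lottery $F_h$ puts probability at least $1-\varepsilon$ on favorable points. If $j=1$, then $R_h=F_h$. If $j\ge2$, the beliefs at stages $t_{j-1}+1,\dots,t_j$ on the path to $h$ all equal $F_h$, because no offer or random move intervenes. In both cases $R_h$ puts probability at least $(1-\eta)(1-\varepsilon)$ on favorable points.

The mean of $\Gamma$ under $R_h$ is thus at least

$$-(1+\lambda^M)\delta+\varepsilon g\,[2(1-\eta)(1-\varepsilon)-1]=-(1+\lambda^M)\delta+\frac{(1-2\eta)^2}{8(1-\eta)}\,g>0 .$$

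By backward induction, every PE accepts every offer. The same inequalities show that this plan is a PE. ∎

### Proof of Proposition 2

(i) Under a fading rule, the total weight on any fixed finite set of stages tends to zero. Hence there are arbitrarily long sequences of $\frac14$-renewal dates. Apply Lemma 1.

(ii) The upper bound is Proposition 1. For the lower bound, note that the stage-$t$ reference puts total weight $\prod_{i=s+1}^t(1-\kappa_i)$ on stages $1,\dots,s$.

Starting from $t_1=1$, let $t_j$ be the first $t\le n$ with $\prod_{i=t_{j-1}+1}^t(1-\kappa_i)\le\eta$. Continue as long as such a $t$ exists, and let $t_N$ be the last date found.

Since $1-\kappa\le e^{-\kappa}$, a product above $\eta$ has $\sum\kappa_i<\ln(1/\eta)$. Each block $(t_{j-1},t_j]$ therefore has $\sum\kappa_i<1+\ln(1/\eta)$, and the stages after $t_N$ have $\sum\kappa_i<\ln(1/\eta)$. Consequently,

$$N-1\ge\frac{A_n-\ln(1/\eta)}{1+\ln(1/\eta)}. \tag{9}$$

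For $\eta=\frac14$, this gives $N-1\ge\frac25(A_n-2)^+$. In Lemma 1, let $p_N$ tend to $H/(1+\lambda^M)$ and $\delta$ tend to $g/(24(1+\lambda^M))$. ∎

### A potential function

The next three proofs use a common tool. For independent $(v,m)\sim F$ and $(v',m')\sim G$, let

$$B(F,G)=\lambda^V\,\mathbb E\min\{v,v'\}+\lambda^M\,\mathbb E\min\{-m,-m'\},\qquad \Phi(F)=\mathbb E[v-m]+\tfrac12B(F,F).$$

The form $B$ is symmetric and bilinear. By (1), $U(F|G)$ equals $\mathbb E[v-m]+B(F,G)$ plus a term that depends only on $G$.

For $x,y\ge k$ we have $\min\{x,y\}=k+\int_k^\infty \mathbf 1\{x>s\}\mathbf 1\{y>s\}\,ds$. It follows that

$$\|F-G\|^2:=B(F-G,F-G)=\lambda^V\!\int(F^v-G^v)^2+\lambda^M\!\int(F^m-G^m)^2\ge0,$$

where superscripts denote marginal distribution functions. Expanding the quadratic gives

$$\Phi(G)-\Phi(F)=U(G|F)-U(F|F)+\tfrac12\|G-F\|^2. \tag{10}$$

Thus $\Phi$ is convex, and its derivative at $F$ toward $G$ is $U(G|F)-U(F|F)$. Averaging (10) shows that a random lottery $F'$ with mean $\bar F$ satisfies

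$$\mathbb E\,\Phi(F')-\Phi(\bar F)=\tfrac12\,\mathbb E\|F'-\bar F\|^2. \tag{11}$$

### Proof of Proposition 3

Let $z$ be the current offer and $F$ the lottery from waiting. I first show that the consumer buys if and only if

$$U(z|z)\ge\max\{U(F|z),\,U(F|F)\}. \tag{12}$$

Adding (10) to its mirror image gives $[U(z|z)-U(F|z)]+[U(F|F)-U(z|F)]\ge0$. So at least one pure action is credible. If waiting is not credible, then $U(F|F)<U(z|F)\le U(z|z)$, where the last step holds because loss utility is nonpositive. Hence she buys exactly when buying is credible and $U(z|z)\ge U(F|F)$. This is (12).

(i) At stage $n$, condition (12) reads $p\le\omega$, so the seller charges $p_n^\omega=\omega$.

Suppose that stage $t+1$ has history-independent prices $p_{t+1}^\omega\ge\omega$, which are accepted. Let

$$\mu_{t+1}=\mathbb E[p_{t+1}^\omega-\omega],\qquad d_{t+1}=p_{t+1}^H-p_{t+1}^L,$$

and let $(\omega',p')$ be the random next offer. Write the current price as $p=\omega+\mu_{t+1}+x$. Then (12) becomes

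$$x\le\min\Big\{\lambda^V\mathbb E(\omega-\omega')^++\lambda^M\mathbb E(p'-p)^+,\ \ q(1-q)\big(\lambda^VD+\lambda^M|d_{t+1}|\big)\Big\}. \tag{13}$$

The right side is nonnegative, continuous and nonincreasing in $x$. So she buys exactly when $x$ is at most some cutoff $x_t^\omega\ge0$. The cutoff price is at least $\omega>c_\omega$, so it is the seller's unique best price.

By induction the equilibrium exists and is unique. With $x_n^\omega=0$, it satisfies

$$\mu_t=\mu_{t+1}+qx_t^H+(1-q)x_t^L,\qquad d_t=D+x_t^H-x_t^L .$$

The expected first price is $\mathbb E[\omega]+\mu_1$.

If $\lambda^M=0$, then (13) gives $x_t^H=q(1-q)\lambda^VD$ and $x_t^L=0$ for $t<n$. This yields the exact formula.

Now let $\lambda^M>0$. For $\omega=L$ we have $\mathbb E(p'-p)^+\ge\mathbb E[p']-p=qD-x$. Therefore

$$x_t^L\ge\min\Big\{\frac{\lambda^MqD}{1+\lambda^M},\ q(1-q)\lambda^M|d_{t+1}|\Big\}.$$

Either $x_{t+1}^L\ge D/2$ or $d_{t+1}\ge D/2$. Hence $x_t^L+x_{t+1}^L\ge c'$ for every $t<n$, with a constant $c'>0$ that does not depend on $t$ or $n$. Summing over $t$ gives $\mu_1\ge(1-q)c'(n-1)/2$.

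(ii) Let $s=H-c_H=L-c_L$. Selling at the cutoff at stage $t<n$ earns $s+\mu_{t+1}+x_t^\omega$. A lower price earns less. A higher price is refused and earns $s+\mu_{t+1}$ in expectation. At stage $n$, selling earns $s>0$. No one-stage deviation is profitable. ∎

### A menu that singles out one choice

Fix $\theta\in(0,1]$ and a lottery $Q$, and put $\Phi_Q=(1-\theta)U(\cdot|Q)+\theta\Phi$.

**LEMMA 2.** *Suppose $\gamma=\Phi_Q(G)-\Phi_Q(F)>0$. Let $Z$ be an outcome that, at every reference point, is better by at least $1$ than each outcome in the supports of $F$ and $G$. Then there are a finite menu and a number $\xi>0$ with the following properties.*

*(a) Each contract on the menu is a mixture of $F$, $G$ and $Z$, with weight at most $\|G-F\|^2/8$ on $Z$.*

*(b) Suppose a node $h$ carries this menu, waiting yields $F$, and $R_h=(1-\theta)Q'+\theta F_h$ with $\sup_z|U(z|Q')-U(z|Q)|\le\xi$. Then the PE condition at $h$ can hold only if $G$ is accepted with probability one.*

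*Proof.* On the triangle $\alpha,\beta\ge0$, $\alpha+\beta\le1$, define

$$M(\alpha,\beta)=(1-\alpha-\beta)F+\alpha G+\beta Z,\qquad \Psi(\alpha,\beta)=\Phi_Q(M(\alpha,\beta))-\Phi_Q(F)-\gamma\alpha .$$

The function $\Psi$ is a convex polynomial of degree at most two. Let $R=(1-\theta)Q+\theta M(\alpha,\beta)$. By (10), the partial derivatives of $\Psi$ satisfy

$$\gamma+\Psi_\alpha=U(G|R)-U(F|R),\qquad \Psi_\beta=U(Z|R)-U(F|R)\ge1. \tag{14}$$

On the lower edge, $\Psi(\alpha,0)=-\theta\alpha(1-\alpha)\|G-F\|^2/2\le0$. On the edge from $(1,0)$ to $(0,1)$, $\Psi$ starts at zero and has derivative $U(Z|R)-U(G|R)+\gamma>0$.

So for each $\alpha\in[0,1]$ there is a unique $b(\alpha)\in[0,1-\alpha]$ with $\Psi(\alpha,b(\alpha))=0$. It satisfies $b(0)=b(1)=0$, and $\Psi_\beta\ge1$ gives $b\le\|G-F\|^2/8$. The function $b$ is concave because $\Psi$ is convex. By the implicit function theorem it is continuously differentiable, and $\Psi_\alpha+\Psi_\beta b'=0$ along its graph.

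Let the menu consist of $M(i/I,b(i/I))$ for $i=1,\dots,I$. Then (a) holds. Waiting corresponds to $i=0$, and $G$ corresponds to $i=I$.

Let $\hat b$ be the piecewise linear interpolation of $b$ on this grid, and let $\hat b'$ be its right derivative. Mixed actions generate exactly the points with $0\le\beta\le\hat b(\alpha)$. As $I\to\infty$, we have $\hat b\to b$ and $\hat b'\to b'$ uniformly. Fix $I$ so large that

$$\gamma+\Psi_\alpha+\Psi_\beta\hat b'\ge\gamma/2\qquad\text{at }(\alpha,\hat b(\alpha))\text{ for all }\alpha<1. \tag{15}$$

Suppose first that $Q'=Q$, and take a mixed action that generates $(\alpha,\beta)$. With its reference held fixed, utility is affine on the triangle, with the gradient given in (14). If $\beta<\hat b(\alpha)$, moving upward is feasible and strictly better. If $\beta=\hat b(\alpha)$ and $\alpha<1$, moving to the right along the graph of $\hat b$ is feasible and strictly better, by (15). So the PE condition requires $\alpha=1$, which means that $G$ is accepted for sure.

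Replacing $Q$ by $Q'$ changes each component of the gradient by at most $2\xi$. Since $\hat b'$ is bounded, both improvements remain strict when $\xi$ is small. ∎

### Proof of Proposition 4

(i) If $A_n=0$, every node has the same reference, namely the outcome lottery $F$ at the root. Waiting is always available, so backward induction gives $U(F_h|F)\ge U(z_0|F)$ at every node.

Let $\psi(m)=m+\lambda^M\mathbb E_{r\sim F}(m-m_r)^+$. At the root, the inequality implies

$$\mathbb E_F[\psi(m)]-\psi(0)\le(1+\lambda^V)H.$$

The function $\psi$ is convex, with slope at least one. If $\mathbb E_F[m]\ge0$, Jensen's inequality shows that the left side is at least $\mathbb E_F[m]$. This proves the bound.

(ii) Since $A_n>0$, some stage $t\le n$ has $\theta=1-w_{t1}>0$. All outcomes used below have $v=0$.

*The later menu.* Let $G$ charge $k+1$ or $k-1$ with equal probability. Choose $k$ so that $U(G|z_0)=-\theta\lambda^M/8$, which is possible by the slope bounds.

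The payment distribution functions of $G$ and $z_0$ differ by $\frac12$ on an interval of length $2$, so $\|G-z_0\|^2\ge\lambda^M/2$. By (10),

$$\Phi_{z_0}(G)-\Phi_{z_0}(z_0)=U(G|z_0)+\tfrac\theta2\|G-z_0\|^2>0 .$$

Apply Lemma 2 with $Q=F=z_0$ and $Z=(0,-|k|-2)$. This gives a menu and a tolerance $\xi$.

If the consumer waits at stage 1, chance moves once. With probability $\varepsilon$ she enters a branch that offers this menu at stage $t$ and nothing else. Otherwise she receives no further offer.

*The first menu.* Let $\bar F=(1-\varepsilon)z_0+\varepsilon G$. By (10),

$$\Phi(\bar F)=\varepsilon U(G|z_0)+\tfrac{\varepsilon^2}2\|G-z_0\|^2,$$

which is negative for small $\varepsilon>0$. Put $m^*=-\Phi(\bar F)/(2+\lambda^M)>0$. Then $\Phi((0,m^*))=\Phi(\bar F)/2>\Phi(\bar F)$.

Apply Lemma 2 again, now with weight one on the current belief, waiting lottery $\bar F$, target $(0,m^*)$ and the same $Z$. Offer the resulting menu at stage 1.

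*Equilibrium.* As $\varepsilon\to0$, both $m^*$ and $\|(0,m^*)-\bar F\|$ tend to zero, while the later menu stays fixed. By Lemma 2(a), the root lottery $F_1$ therefore satisfies $\mathbb E_{F_1}|m|\to0$, uniformly over all plans. Moreover,

$$|U(z|F_1)-U(z|z_0)|\le\lambda^M\mathbb E_{F_1}|m|\qquad\text{for all }z.$$

Fix $\varepsilon$ so small that the right side is at most $\xi$ under every plan.

At the node $h$ with the later menu, the reference is $(1-\theta)F_1+\theta F_h$. By Lemma 2(b), every PE accepts $G$ there. Waiting at stage 1 then yields $\bar F$, so every PE accepts $(0,m^*)$ at the root. A PE exists, so this plan is the unique one.

Finally, on outcomes with $v=0$, utility is positively homogeneous in payments. Multiplying all payments by $\bar p/m^*$ completes the proof. ∎

### Proof of Proposition 5

Under the recent-belief rule, the PE conditions in a subtree do not depend on the rest of the schedule.

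*Upper bound.* Working backward, choose at each node a mixed action that maximizes $\Phi(F_h)$. By (10), the first-order condition of this problem is the PE condition. The resulting plan is therefore a PE.

At stage $n$, $\Phi(F_h)\ge\Phi(z_0)=0$. At an earlier node $h$ with random successor $h'$, equation (11) gives

$$\Phi(F_h)\ge\Phi(F_{h,\text{wait}})=\mathbb E\,\Phi(F_{h'})-\frac{\lambda^V}2\int_0^H\operatorname{Var}\big(F^v_{h'}(s)\big)\,ds\ge\mathbb E\,\Phi(F_{h'})-\frac{\lambda^VH}8 .$$

So the root lottery $F$ has $\Phi(F)\ge-(n-1)\lambda^VH/8$. On the other hand, $\Phi(F)\le(1+\lambda^V/2)H-\mathbb E_F[m]$. Thus every schedule has a PE with $\mathbb E_F[m]\le H+(n+3)\lambda^VH/8$.

*Lower bound.* Let $\ell_n=-(n-1)\lambda^VH/8$. I show by induction that every $G$ with $\Phi(G)>\ell_n$ is the outcome of the unique PE of some $n$-stage schedule. Lemma 2 is used with $\theta=1$ and $Z=(H,-K)$ for a large $K$.

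For $n=1$, apply the lemma with $F=z_0$.

Suppose the claim holds for $n$, and let $\Phi(G)>\ell_{n+1}$. Choose $\zeta>0$ with $\Phi(G)>\ell_{n+1}+\zeta$. Choose payments so that $G_0=(0,m_0)$ and $G_1=(H,m_1)$ both have potential $\ell_n+\zeta$. Each is then the outcome of the unique PE of an $n$-stage schedule.

Let waiting at a new root lead to these two schedules with equal probability. Since $\|G_0-G_1\|^2=\lambda^VH$, equation (11) shows that waiting has potential $\ell_{n+1}+\zeta$. Lemma 2 supplies a root menu from which $G$ must be chosen. This completes the induction.

Now take $G=(H,p)$, whose potential is $(1+\lambda^V/2)H-p$. Every $p<H+(n+3)\lambda^VH/8$ is attained. ∎

### Proof of Proposition 6

*Upper bounds.* Fix a schedule and a PE. Let $h_1,\dots,h_n$ be the random path that chance draws if the consumer always waits. Let $\rho_t$ and $m_t$ be the allocation lottery and the expected payment under $F_{h_t}$. Let $r_t$ be the reference over allocations at $h_t$, so that $r_1=\rho_1$. Put $\rho_{n+1}=\rho^\circ$ and $m_{n+1}=0$.

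Waiting is not a profitable deviation, so

$$\varphi(r_t)\cdot\rho_t-m_t\ge\mathbb E[\varphi(r_t)\cdot\rho_{t+1}-m_{t+1}\mid h_t].$$

Summing over $t$ gives $m_1\le\mathbb E[S]$, where

$$S=\varphi(r_1)\cdot\rho_1-\varphi(r_n)\cdot\rho^\circ+\sum_{t=2}^n\big(\varphi(r_t)-\varphi(r_{t-1})\big)\cdot\rho_t .$$

The map $\varphi$ is bounded and Lipschitz, and $\|r_t-r_{t-1}\|_1\le2\tau_t$. Hence $S\le C(1+A_n)$. This is the upper bound in (ii).

For (i), assume (4) and an adaptive rule. Let $W(r)=\varphi(r)\cdot r-V(r)$. Then (4) says that

$$\varphi(r)\cdot\rho\ge V(\rho)+W(r),\qquad\text{with equality at }\rho=r. \tag{16}$$

If $\kappa_t>0$, then $\rho_t=r_t+\frac{1-\kappa_t}{\kappa_t}(r_t-r_{t-1})$. Applying (5) and then (16),

$$\big(\varphi(r_t)-\varphi(r_{t-1})\big)\cdot\rho_t\le\big(\varphi(r_t)-\varphi(r_{t-1})\big)\cdot r_t\le W(r_t)-W(r_{t-1}).$$

If $\kappa_t=0$, all three expressions are zero.

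By (16), $\varphi(r_1)\cdot\rho_1=V(\rho_1)+W(r_1)$ and $\varphi(r_n)\cdot\rho^\circ\ge V(\rho^\circ)+W(r_n)$. The terms in $W$ cancel, which leaves

$$S\le V(\rho_1)-V(\rho^\circ)\le\varphi(\rho^\circ)\cdot(\rho_1-\rho^\circ).$$

*Finding a cycle.* This step is the construction of Rockafellar (1970, Theorem 24.8). Suppose that $\sum_i\varphi(\rho^i)\cdot(\rho^{i+1}-\rho^i)\ge0$ for every finite cycle of lotteries. Define $V(\rho)$ as the infimum of the same sum over finite chains from $\rho^\circ$ to $\rho$. Closing a chain shows that $V(\rho)$ is finite, and extending a chain by one link gives (4).

So if the preference is not concave, there is a cycle $\rho^1,\dots,\rho^J$, with indices taken modulo $J$, such that

$$\gamma=\frac1J\sum_i\varphi(\rho^i)\cdot(\rho^i-\rho^{i+1})>0 .$$

*Lower bound.* By the definition of $\gamma$, there are payments $m^1,\dots,m^J$ for which the functions

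$$f_i(r)=\varphi(r)\cdot(\rho^i-\rho^{i+1})-(m^i-m^{i+1})$$

satisfy $f_i(\rho^i)=\gamma$ for every $i$. Lower all the $m^i$ by a common constant, so that each contract $(\rho^i,m^i)$ is strictly better than the null outcome at every reference.

By continuity, there is $\eta\in(0,\frac12)$ such that $f_i(r)\ge\gamma/2$ whenever $r$ is a mixture with weight at least $1-2\eta$ on $\rho^i$. Put $\delta=\eta\gamma/4$.

Take $\eta$-renewal dates $t_1,\dots,t_N$. The schedule has a state $i$, initially $1$. In round $j$ it offers $(\rho^i,\,m^i+(N-j)\delta)$. If the consumer waits, the state moves at once to $i+1$ with probability $\eta$, and otherwise stays at $i$.

Offers in round $N$ are accepted. Suppose that those in round $j+1$ are accepted, and consider state $i$ in round $j$. As in Lemma 1, whatever the plan prescribes at this node and earlier, the reference $r$ is a mixture with weight at least $(1-\eta)^2\ge1-2\eta$ on $\rho^i$. Accepting beats waiting by

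$$-\delta+\eta f_i(r)\ge\eta\gamma/4>0.$$

The unique PE therefore accepts every offer, and the profit is $m^1+(N-1)\delta$. Under a fading rule, $N$ can be made arbitrarily large. Under an adaptive rule, (9) bounds the profit below by $cA_n-C$, with constants that depend only on $\varphi$. ∎
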